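# A Short Proof of the Risk Bounds for Coupled Nuclear Norms using Gaussian Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess risk bounds of Wimalawarne and Mamitsuka (2018) for coupled tensor completion rest on an estimate for the spectral norm of a random sign tensor. We prove this estimate by a short induction on the number of modes, using two Gaussian integrals and the inequality $2xy\le x^2+y^2$. The argument needs no nets, union bounds, Gaussian comparison theorem, entropy inequality or moment asymptotics. It gives a self-contained proof of their main theorem with explicit constants, and it removes both the logarithms of the dimension and the factors exponential in the number of modes.

## 1 Introduction

Coupled tensor completion estimates the missing entries of two tensors that have a mode in common. Wimalawarne and Mamitsuka (2018) introduced coupled nuclear norms for this problem. Their main theorem bounds the Rademacher complexity of the resulting model. For two $K$-mode tensors of side $n$ and CP rank $r$, the bound is $O(r2^{4K}K\sqrt n(\ln n)^{K-1/2})$ divided by the number of samples.

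Contraction and duality reduce the theorem to bounding the expected spectral norm of a tensor of random signs and zeros. That reduction is routine, and we keep it. The difficulty lies in the spectral norm, which is a maximum over a product of $K$ spheres.

In this paper, we remove the spheres one at a time. The quantity to track is the exponential of the *squared* spectral norm, since one Gaussian integral bounds it by the same quantity for a tensor with one mode fewer. This gives the bound $O(r\sqrt{nK\ln(K+1)})$ divided by the number of samples. The improved rate can also be deduced from Tomioka and Suzuki (2014), so our contribution is the proof. We prove every step, including contraction and duality.

We use the following notation. All tensors are real, and every mode has dimension $n$. The Euclidean norm of a vector is $|v|$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Contracting the last mode of a $K$-mode tensor $\mathcal T$ with a vector $y$ gives the $(K-1)$-mode tensor $\mathcal T\times_K y$. The spectral norm is

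$$\|\mathcal T\|_2=\max_{|x_1|=\cdots=|x_K|=1}\langle\mathcal T,x_1\otimes\cdots\otimes x_K\rangle .$$

The nuclear norm $\|\mathcal T\|_*$ is the infimum of $\sum_i\gamma_i$ over decompositions $\mathcal T=\sum_i\gamma_i\,x_{1i}\otimes\cdots\otimes x_{Ki}$ with unit factors and $\gamma_i\ge0$. Finally, we set

$$\kappa_K=\sqrt{eK\ln(K+1)}.$$

## 2 Review of Spectral Norm Bounds

We recall the existing routes to the spectral norm estimate and what each requires.

### 2.1 Covering Methods

The original proof adapts the method of Nguyen et al. (2015). It passes to Gaussian entries, splits each unit vector into sparse and spread parts, and treats the resulting cases with nets at several scales.

Tomioka and Suzuki (2014) give a much shorter argument at a single scale. Combined with contraction and duality, it is the simplest earlier route to the theorem that we know. It bounds the covering number of the sphere by a packing argument, controls the error of a multilinear form on a product of nets, and takes a union bound. The resulting tail bound is then integrated.

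### 2.2 Comparison and Averaging Methods

Nets can be avoided by passing to Gaussian entries and applying the Sudakov–Fernique theorem (see Ledoux and Talagrand, 1991), which then carries the difficulty. The PAC-Bayesian proofs of Zhivotovskiy (2024) and Aden-Ali (2025) instead use the variational formula for relative entropy, with suitably chosen priors and posteriors.

Three works are closest to ours.

- Hsu et al. (2012) linearize the squared norm of a sub-Gaussian vector with an auxiliary Gaussian vector. We borrow this device, and the case $K=1$ of Lemma 1 below is their argument.
- Liu et al. (2025) treat vectors and matrices by averaging the moment generating function over spheres, using an inequality for ratios of Bessel functions. For square matrices, their tail bound is the one that Lemma 1 gives through Markov's inequality.
- Dartois and McKenna (2026) use Gaussian vectors and induction on the modes to bound even powers of the spectral norm by spherical averages. Applying this to sign tensors requires high moments of signed sums and estimates for ratios of Gamma functions.

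What we add is the observation that the vector argument of Hsu et al. can be iterated directly, at the cost of one use of $2xy\le x^2+y^2$ per mode.

## 3 Proposed Method: Removing Modes via Gaussian Linearization

Call a random $K$-mode tensor $\mathcal T$ *sub-Gaussian* if

$$\mathbb E\exp\big(t\langle\mathcal T,x_1\otimes\cdots\otimes x_K\rangle\big)\le e^{t^2/2}\tag{1}$$

for all $t\in\mathbb R$ and all unit vectors $x_1,\dots,x_K$. By definition, this property passes from $\mathcal T$ to $\mathcal T\times_K\theta$ for each fixed unit vector $\theta$.

For a standard Gaussian vector $g\in\mathbb R^n$, a vector $v\in\mathbb R^n$ and $0<a<1$, we have the two elementary integrals

$$\mathbb E_g\,e^{\langle v,g\rangle}=e^{|v|^2/2},\qquad \mathbb E_g\,e^{a|g|^2/2}=(1-a)^{-n/2}.\tag{2}$$

**Lemma 1.** *If $\mathcal T$ is a sub-Gaussian $K$-mode tensor and $0<a<1$, then*

$$\mathbb E\exp\big(\tfrac12a^K\|\mathcal T\|_2^2\big)\le(1-a)^{-nK/2}.$$

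*Proof.* Take $g$ independent of $\mathcal T$ and put $\theta=g/|g|$. All integrands are positive, so expectations may be exchanged. For $K=1$, (1) and (2) give

$$\mathbb E_{\mathcal T}\,e^{a|\mathcal T|^2/2}=\mathbb E_g\mathbb E_{\mathcal T}\,e^{\sqrt a\langle\mathcal T,g\rangle}\le\mathbb E_g\,e^{a|g|^2/2}=(1-a)^{-n/2}.$$

Let $K\ge2$ and fix a value of $\mathcal T$. Contract its first $K-1$ modes with unit vectors at which the spectral norm is attained. This leaves a vector $v$ with $|v|=\|\mathcal T\|_2$ and $\langle v,\theta\rangle\le\|\mathcal T\times_K\theta\|_2$. By (2) and $2xy\le x^2+y^2$,

$$\begin{aligned}
\exp\big(\tfrac12a^K\|\mathcal T\|_2^2\big)
&=\mathbb E_g\exp\big(a^{K/2}\langle v,g\rangle\big)\\
&\le\mathbb E_g\exp\big(a^{1/2}|g|\cdot a^{(K-1)/2}\|\mathcal T\times_K\theta\|_2\big)\\
&\le\mathbb E_g\Big[e^{a|g|^2/2}\exp\big(\tfrac12a^{K-1}\|\mathcal T\times_K\theta\|_2^2\big)\Big].
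\end{aligned}$$

Now average over $\mathcal T$. For each fixed $g$, the second factor in the bracket has mean at most $(1-a)^{-n(K-1)/2}$ by induction. The first factor has mean $(1-a)^{-n/2}$ by (2). $\square$

This lemma replaces the whole covering argument.

## 4 Theoretical Analysis

We work in the setting of Wimalawarne and Mamitsuka (2018). Let $\mathcal X$ and $\mathcal Y$ have $K$ and $K'$ modes, with $n\ge2$, and let them be coupled on the first mode. Let $\mathrm S$ and $\mathrm P$ be arbitrary sets of positions in $\mathcal X$ and $\mathcal Y$, and let $m=|\mathrm S\cup\mathrm P|\ge1$ be the total number of positions. The loss $l$ is $\Lambda$-Lipschitz in its second argument.

Let $\Sigma$ and $\Sigma'$ have independent uniform signs on $\mathrm S$ and $\mathrm P$, respectively, and zeros elsewhere. The Rademacher complexity of a nonempty class $\mathsf W$ of pairs of tensors is

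$$R_{\mathrm S,\mathrm P}=\frac1m\,\mathbb E\sup_{(\mathcal W,\mathcal V)\in\mathsf W}\Big[\sum_{\alpha\in\mathrm S}\Sigma_\alpha\,l(\mathcal X_\alpha,\mathcal W_\alpha)+\sum_{\beta\in\mathrm P}\Sigma'_\beta\,l(\mathcal Y_\beta,\mathcal V_\beta)\Big].\tag{3}$$

This is the quantity that enters their transductive excess risk inequality.

The class of the coupled nuclear norm $\|\mathcal W,\mathcal V\|_{\mathrm{ccp},(\lambda_1,\mathrm F)(\lambda_2,\mathrm F)}$ consists of the pairs of rank-$r$ tensors

$$\mathcal W=\sum_{i=1}^r\gamma_i\,x_{1i}\otimes x_{2i}\otimes\cdots\otimes x_{Ki},\qquad
\mathcal V=\sum_{i=1}^r\nu_i\,x_{1i}\otimes y_{2i}\otimes\cdots\otimes y_{K'i}\tag{4}$$

with $\|\mathcal W\|_*\le\lambda_1$ and $\|\mathcal V\|_*\le\lambda_2$. The factors are unit vectors. The coefficients are positive and nonincreasing, with $\gamma_1\le B_{\mathcal W}$ and $\nu_1\le B_{\mathcal V}$.

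We now state the main theorem and its latent variant. Their proofs are in Appendix A.

**Theorem 1.** *For the class (4),*

$$R_{\mathrm S,\mathrm P}\le\frac{\Lambda\sqrt n}{m}\big[rB_{\mathcal W}\,\kappa_K+rB_{\mathcal V}\,\kappa_{K'}\big].$$

*In particular, Theorem 1 of Wimalawarne and Mamitsuka (2018) holds with constant $c=1$:*

$$R_{\mathrm S,\mathrm P}\le\frac{\Lambda}{m}\Big[rB_{\mathcal W}2^{3K+K'}K\sqrt n(\ln n)^{K-1/2}+rB_{\mathcal V}2^{K+3K'}K'\sqrt n(\ln n)^{K'-1/2}\Big].$$

In the class of the latent norm $\|\mathcal W,\mathcal V\|_{\mathrm{ccp},(\lambda_1,\lambda_2,\mathrm L)(\lambda_3,\mathrm F)}$, we have $\mathcal W=\mathcal W^{(1)}+\mathcal W^{(2)}$. The pair $(\mathcal W^{(1)},\mathcal V)$ has the form (4), with rank $r_1$ and coefficient bounds $B_{\mathcal W_1}$ and $B_{\mathcal V}$. The uncoupled tensor $\mathcal W^{(2)}$ has a rank-$r_2$ decomposition with unit factors and coefficients in $(0,B_{\mathcal W_2}]$. The nuclear norms of $\mathcal W^{(1)},\mathcal W^{(2)},\mathcal V$ are at most $\lambda_1,\lambda_2,\lambda_3$.

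**Theorem 2.** *For the latent class,*

$$R_{\mathrm S,\mathrm P}\le\frac{\Lambda\sqrt n}{m}\big[(r_1B_{\mathcal W_1}+r_2B_{\mathcal W_2})\,\kappa_K+r_1B_{\mathcal V}\,\kappa_{K'}\big].$$

*In particular, the bound holds with $\kappa_K$ and $\kappa_{K'}$ replaced by $2^{3K+K'}K(\ln n)^{K-1/2}$ and $2^{K+3K'}K'(\ln n)^{K'-1/2}$.*

Theorem 2 of the original paper is printed with $r_2B_{\mathcal V}$ in the last term, although $\mathcal V$ has rank $r_1$. The printed form follows from ours when $r_1\le r_2$, which includes the case $r_1=r_2$ used for the rate announced there. In general the index must be corrected to $r_1$, as Appendix B shows.

## 5 Conclusion and Future Work

The risk bounds for coupled nuclear norms follow from contraction, duality and one Gaussian linearization per mode. The spectral estimate obtained this way has the best possible order in $K$ among bounds uniform in $n$: a full sign tensor with $n=2$ has expected spectral norm of order $\sqrt{K\ln K}$ (Lin and Lu, 2026, Theorem 1.2). Our proof never uses the fact that the two tensors share factors. Quantifying the statistical gain from that sharing is a separate question.

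# Appendix

## A Proofs of Theoretical Analysis

### A.1 Expectation of Spectral Norms

**Theorem 3.** *For all sets $\mathrm S$ and $\mathrm P$, we have $\mathbb E\|\Sigma\|_2\le\kappa_K\sqrt n$ and $\mathbb E\|\Sigma'\|_2\le\kappa_{K'}\sqrt n$.*

*Proof.* If $\mathcal U$ is an outer product of unit vectors, then $\sum_\alpha\mathcal U_\alpha^2=1$. Since $\cosh s\le e^{s^2/2}$,

$$\mathbb E\,e^{t\langle\Sigma,\mathcal U\rangle}=\prod_{\alpha\in\mathrm S}\cosh(t\,\mathcal U_\alpha)\le e^{t^2/2}.$$

Thus $\Sigma$ is sub-Gaussian. Jensen's inequality and Lemma 1 with $a=K/(K+1)$ give

$$(\mathbb E\|\Sigma\|_2)^2\le a^{-K}nK\ln\frac1{1-a}=\Big(1+\frac1K\Big)^KnK\ln(K+1)\le n\kappa_K^2 .$$

The same argument applies to $\Sigma'$. $\square$

### A.2 Excess Risk Bounds

We need the contraction principle (Ledoux and Talagrand, 1991) in the form given by Meir and Zhang (2003). We include its standard proof.

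**Lemma 2.** *Let $A\subset\mathbb R^m$ be nonempty and bounded, let $\phi_1,\dots,\phi_m$ be $\Lambda$-Lipschitz, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Then*

$$\mathbb E\sup_{w\in A}\sum_j\sigma_j\phi_j(w_j)\le\Lambda\,\mathbb E\sup_{w\in A}\sum_j\sigma_jw_j .$$

*Proof.* Fix all signs except $\sigma_j$, and let $h(w)$ be the sum of the other terms. Then

$$\begin{aligned}
2\,\mathbb E_{\sigma_j}\sup_w\big[h(w)+\sigma_j\phi_j(w_j)\big]
&=\sup_{w,w'}\big[h(w)+h(w')+\phi_j(w_j)-\phi_j(w'_j)\big]\\
&\le\sup_{w,w'}\big[h(w)+h(w')+\Lambda|w_j-w'_j|\big]\\
&=2\,\mathbb E_{\sigma_j}\sup_w\big[h(w)+\sigma_j\Lambda w_j\big].
\end{aligned}$$

In the last step, symmetry in $w$ and $w'$ lets us drop the absolute value. Apply this for $j=1,\dots,m$ in turn. $\square$

*Proof of Theorem 1.* Lemma 2, applied to (3), gives

$$R_{\mathrm S,\mathrm P}\le\frac\Lambda m\,\mathbb E\sup_{(\mathcal W,\mathcal V)\in\mathsf W}\big[\langle\Sigma,\mathcal W\rangle+\langle\Sigma',\mathcal V\rangle\big].\tag{5}$$

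By (4) and the definition of the spectral norm,

$$\langle\Sigma,\mathcal W\rangle=\sum_{i=1}^r\gamma_i\langle\Sigma,x_{1i}\otimes\cdots\otimes x_{Ki}\rangle\le rB_{\mathcal W}\|\Sigma\|_2,\tag{6}$$

and likewise $\langle\Sigma',\mathcal V\rangle\le rB_{\mathcal V}\|\Sigma'\|_2$. Theorem 3 now gives the first bound.

For the second bound, use $\ln(K+1)\le K$ and $\ln n\ge\frac12$ to get

$$\kappa_K\le2K\le2^{2K+K'}K\le2^{3K+K'}K(\ln n)^{K-1/2}.\tag{7}$$

The same holds with $K$ and $K'$ exchanged. $\square$

*Proof of Theorem 2.* Inequality (5) holds for the latent class too. Applying (6) to each of its three tensors gives

$$\langle\Sigma,\mathcal W\rangle\le(r_1B_{\mathcal W_1}+r_2B_{\mathcal W_2})\|\Sigma\|_2,\qquad\langle\Sigma',\mathcal V\rangle\le r_1B_{\mathcal V}\|\Sigma'\|_2 .$$

Theorem 3 and (7) finish the proof. $\square$

## B The Rank Index in Theorem 2

This section is not needed for the proofs above. It shows that $r_1B_{\mathcal V}$ cannot be replaced by $r_2B_{\mathcal V}$, even with the original logarithmic factors.

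Take $K=3$, $K'=2$, $r_1=n-1$ and $r_2=1$. Set $B_{\mathcal W_1}=B_{\mathcal W_2}=1/n$, $B_{\mathcal V}=1$ and $\lambda_1=\lambda_2=\lambda_3=n$. Let $\mathrm S$ and $\mathrm P$ be the diagonals, and let all entries of $\mathcal X$ and $\mathcal Y$ equal $-1$. The loss $l(x,w)=\min(|x-w|,2)$ is bounded and $1$-Lipschitz, and $l(-1,w)=1+w$ for $|w|\le1$.

Write $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis. For every choice of signs $s_i$, the latent class contains

$$\mathcal W^{(1)}=\frac1n\sum_{i<n}\mathbf e_i^{\otimes3},\qquad\mathcal W^{(2)}=\frac1n\,\mathbf e_n^{\otimes3},\qquad\mathcal V=\sum_{i<n}\mathbf e_i\otimes(s_i\mathbf e_i).$$

Choose $s_i=\Sigma'_{ii}$ in (3). Each of the $n-1$ terms $\Sigma'_{ii}(1+\Sigma'_{ii})$ has mean $1$, and all other terms have mean $0$. Hence $mR_{\mathrm S,\mathrm P}\ge n-1$. The printed bound would give $mR_{\mathrm S,\mathrm P}=O(\sqrt n(\ln n)^{5/2})$, which fails for large $n$.
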